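# Implicit Bias in Block-Diagonal Matrix Completion: Depth Adds Singular Values Across Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which completion a deep matrix factorization selects from small initialization when diagonal blocks $M_1,\dots,M_n$ are observed. Shin and Yun (2026) treated the case in which all observed entries are equal and all factors start at one special matrix. We allow arbitrary blocks and almost every initial direction, including independent Gaussian factors. For every depth $L\ge3$ and small initialization scale $\alpha$, gradient flow reaches zero loss. As $\alpha\to0$, its output converges to an explicit matrix whose $j$-th singular value is $\sum_b\sigma_j(M_b)$. This matrix minimizes the rank and every Schatten-$p$ quasi-norm, $0<p\le1$, among all completions. The singular values beyond the minimum rank are $O(\alpha^L)$, and this exponent is optimal.

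## 1 Introduction

An overparameterized model can fit its data in many ways, and the optimizer decides which fit is returned. Matrix completion is a standard setting in which to examine that decision. One writes the unknown matrix as a product $W_L\cdots W_1$ and fits the observed entries. From small initialization the result tends to have low rank, more so as $L$ grows (Gunasekar et al., 2017; Arora et al., 2019; Razin and Cohen, 2020).

At depth two, Bai et al. (2024) tie this tendency to the connectivity of the observations. Deeper models find low-rank solutions even without connectivity. The smallest example is

$$\begin{pmatrix}\mu_1&?\\?&\mu_2\end{pmatrix}.\tag{1}$$

Cohen et al. (2023) observed nearly rank-one outcomes for diagonal observations, and Menon (2024) asked for a proof when $\mu_1=\mu_2=1$.

The closest result is Theorem 3.3 of Shin and Yun (2026). They observe diagonal blocks of equal size, with all entries equal to one number $w^*>0$. Every factor starts with diagonal entries $\alpha$ and off-diagonal entries $\alpha/m$. All matrices in the dynamics then commute, which yields exact equations for the limiting singular values. For $L\ge3$ and $1<m<\infty$, the stable rank tends to one as $\alpha\to0$. Unequal data and Gaussian initialization destroy commutativity, and for deep models they examine these cases experimentally.

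This leaves three questions:

- *Which completion is selected when the blocks are arbitrary and the factors are random?*
- *Does it have minimum rank, even when that rank exceeds one?*
- *How does depth control the size of the remaining singular values?*

Section 3 answers all three. Section 4 describes the trajectory, which acquires one rank at a time and shares each new direction among the blocks. Appendix A discusses further related work, and Appendices B–D contain the proofs.

## 2 Problem Setting

Partition $[d]$ into nonempty sets $I_1,\dots,I_n$, with $n\ge2$. On $I_b\times I_b$ we observe an arbitrary real matrix $M_b$, and we assume that some block is nonzero. Put

$$\mu_{b,j}=\sigma_j(M_b),\qquad \Sigma_j=\sum_b\mu_{b,j},\qquad r=\max_b\operatorname{rank}M_b,$$

where $\mu_{b,j}=0$ for $j>|I_b|$.

The parameters are $d\times d$ matrices $\theta=(W_1,\dots,W_L)$. Write $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$, and let $H=W_{L-1:2}$. Let $A_b$ consist of the rows of $W_L$ in $I_b$, and $B_b$ of the columns of $W_1$ in $I_b$. The predicted block is $X_b=A_bHB_b$, with residual $R_b=X_b-M_b$. Let $M$ and $R$ be the block-diagonal matrices formed from the $M_b$ and $R_b$. Gradient flow on $\phi=\frac12|R|^2$ is

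$$\dot W_l=-W_{L:l+1}^\top R\,W_{l-1:1}^\top,\qquad\theta(0)=\alpha\bar\theta.\tag{2}$$

Differentiation shows that it conserves

$$D_l=W_{l+1}^\top W_{l+1}-W_lW_l^\top\qquad\text{and}\qquad|A_b|^2-|B_b|^2.\tag{3}$$

We use $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Constants may depend on $M$, $L$ and $\bar\theta$, but not on $\alpha$. Differential inequalities hold almost everywhere.

## 3 Implicit Bias of Depth Under Arbitrary Block-Diagonal Observations

### 3.1 Warm-up: Two Unequal Diagonal Entries

The following calculation is only motivation. Take (1) with $\mu_1>\mu_2>0$. A balanced symmetric network of width one has product $|x|^{L-2}xx^\top$, and

$$\dot x_b=|x|^{L-2}\big(\mu_b-|x|^{L-2}x_b^2\big)x_b .$$

For $L\ge3$, leaving the origin takes time of order $\alpha^{2-L}$, after which the product approaches $\operatorname{diag}(\mu_1,0)$. Now $|x|$ is of order one, so $x_2$ grows exponentially and fits the second entry in time $O(\log(1/\alpha))$. A second neuron would need time of order $\alpha^{2-L}$ and arrives too late. At $L=2$ both times are logarithmic.

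### 3.2 Deep Networks Add the Singular Values of the Blocks

**Definition 1 (Aligned completion).** Choose a singular value decomposition $M_b=\sum_j\mu_{b,j}u_{b,j}v_{b,j}^\top$ of each block, and extend the singular vectors by zero to $\mathbb R^d$. The corresponding *aligned completion* is

$$\sum_{j=1}^r\Big(\sum_b\sqrt{\mu_{b,j}}\,u_{b,j}\Big)\Big(\sum_b\sqrt{\mu_{b,j}}\,v_{b,j}\Big)^{\!\top}.$$

Its diagonal blocks are the $M_b$, and its singular values are the $\Sigma_j$.

**Theorem 3.1.** *Let $L\ge3$. There is a set $\mathcal G$ of initial directions, with Lebesgue-null complement, such that the following hold for every $\bar\theta\in\mathcal G$.*

*(a) For all sufficiently small $\alpha$, the flow (2) converges to a point of zero loss. Denote its limiting product by $W^\alpha$.*

*(b) As $\alpha\to0$, $W^\alpha$ converges to an aligned completion. In particular,*

$$\sigma_j(W^\alpha)\longrightarrow\sum_{b=1}^n\sigma_j(M_b)\qquad\text{for every }j.$$

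*(c) $\sigma_{r+1}(W^\alpha)=O(\alpha^L)$.*

*If every block is entrywise nonnegative and has rank at most one, then $\mathcal G$ contains every entrywise positive $\bar\theta$.*

No balancedness or spectral gap is assumed. The blocks may differ in size and rank, and singular values may repeat within or across blocks.

**Corollary 3.2.** *The limit in (b) minimizes the rank, and $\sum_j\sigma_j^p$ for every $0<p\le1$, among all completions. If $\bar\theta$ has independent standard Gaussian entries, this limit is distributed as the aligned completion built from independent, uniformly random singular value decompositions of the blocks.*

**Remark.** The last sentence of the theorem covers the data and initialization of Shin and Yun for $1<m<\infty$. It therefore contains their Corollary 3.4 and extends it to the unequal diagonal entries of their experiments. In their setting,

$$\sigma_1^{(2-L)/L}-\sigma_2^{(2-L)/L}=-c\,\alpha^{2-L}$$

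with $c>0$. Hence $\sigma_2\asymp\alpha^L$, and the exponent in (c) cannot be increased. Their equations hold at every $\alpha$, whereas our result is asymptotic.

**Remark.** Depth three is necessary. For $L=2$ and positive diagonal observations $\mu_i$, Proposition 4.1 of Shin and Yun gives the limit $(\sqrt{\mu_i\mu_j}\,g_i^\top g_j)_{ij}$. Here $g_i$ is the unit vector along $\bar W_2^\top e_i+\bar W_1e_i$. This matrix has rank $d$ for almost every $\bar\theta$.

## 4 Understanding the Trajectory One Rank at a Time

After orthogonal changes of input and output coordinates inside each block, $M$ is diagonal, with entry $\mu_i=\mu_{b,j}$ at index $i=(b,j)$. Write $z_i=(W_L^\top e_i,W_1e_i)$.

A *symmetry* consists of orthogonal changes of the hidden bases, together with a block-diagonal orthogonal matrix that commutes with $M$ and acts on both input and output. Symmetries preserve the flow.

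In Sections 4.1 and 4.2 we allow one or more blocks, all nonzero, and any common hidden width $w\ge2$.

### 4.1 Leaving the Origin

Near the origin, (2) is approximated by

$$\dot\eta=\nabla P(\eta),\qquad P=\langle M,W_{L:1}\rangle,\tag{4}$$

which also conserves the $D_l$.

We need notation for networks with one dominant direction. Let $s=\|W_2\|$. For $l<L$, let $q_l$ be a top unit eigenvector of $W_lW_l^\top$, and put $\Pi_l=I-q_lq_l^\top$. Choose the signs continuously, with $q_l^\top W_lq_{l-1}>0$ for $1<l<L$. Put $x=W_Lq_{L-1}$ and $y=W_1^\top q_1$, with restrictions $x_b,y_b$ to block $b$. Let $\zeta_b$ be the projection of $x_b+y_b$ onto the top eigenspace of $M_b$, and define

$$\nu_b=\frac{\zeta_b}{|\zeta_b|},\qquad\varrho_b=\frac{|x_b+y_b-\zeta_b|+|x_b-y_b|}{|\zeta_b|},\qquad S=I-\sum_b\nu_b\nu_b^\top .$$

The *remainder* of the network is

$$\operatorname{rem}=(\Pi_1W_1S,\ \Pi_2W_2\Pi_1,\ \dots,\ \Pi_{L-1}W_{L-1}\Pi_{L-2},\ SW_L\Pi_{L-1}).$$

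**Definition 2 (Admissibility).** A point $\bar\eta$ is *admissible* if the solution of (4) from $\bar\eta$ blows up at a finite time $t_*$ and, as $t\uparrow t_*$:

- $\sigma_2(W_2)$ stays bounded;
- $|\zeta_b|\to\infty$ and $\varrho_b\to0$ for every $b$;
- the $q_l$, the $\nu_b$ and $\operatorname{rem}$ converge.

View the limiting remainder as a network of width $w-1$ for the data restricted to the spaces $\nu_b^\perp$. Delete the blocks whose remaining data vanish. The result is the *successor* $\Phi(\bar\eta)$, which is defined up to symmetry.

**Proposition 4.1.** *(a) Almost every $\bar\eta$ is admissible.*

*(b) The preimage under $\Phi$ of a symmetry-invariant null set is null.*

*(c) Suppose every block has rank one. If the middle layers and the $z_i$ with $\mu_i>0$ are entrywise positive, then $\bar\eta$ is admissible.*

Part (b) lets a single random initialization remain generic at all later stages.

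### 4.2 One Neuron Serves Every Block

**Proposition 4.2.** *Let $\bar\eta$ be admissible. For each small $\alpha$, let $\theta$ solve $\dot\theta=-\nabla\phi(\theta)+f$ on $[0,\infty)$, where*

$$\theta(0)/\alpha\to\bar\eta,\qquad\int|f|\,dt=o(\alpha),\qquad\sup_t|D_l|=O(\alpha^2).$$

*There are times $T=T(\alpha)$ and a constant $K_0=K_0(M,L)$ such that, for small $\alpha$, $|\theta|\le K_0$ on $[0,T]$ and*

$$\int_0^T\big(\alpha^2|\theta|^{L-3}+\sqrt\alpha\,|\theta|^{L-1}\big)dt=o(1).\tag{5}$$

*At time $T$, the quantities $q_l$, $\nu_b$ and $\operatorname{rem}/\alpha$ tend to the limits in Definition 2. Moreover,*

$$\sigma_2(W_2)+|Sx|+|Sy|=O(\alpha),\qquad s\to\Sigma_1^{1/L},\qquad x,y=\Sigma_1^{1/L-1/2}\sum_b\sqrt{\mu_{b,1}}\,\nu_b+o(1).$$

### 4.3 Removing the Learned Neurons

Return to (2). Let $\bar\eta_1$ be $\bar\theta$ with the zero blocks deleted, and let $\bar\eta_{k+1}=\Phi(\bar\eta_k)$. Define $\mathcal G$ as the set of $\bar\theta$ for which $\bar\eta_1,\dots,\bar\eta_r$ are admissible. Their widths are at least $d-r+1\ge2$.

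At stage $k$, call a block *open* if its rank is at least $k$, and *closed* otherwise. The first $k-1$ neurons of each hidden layer are *old*. An index $(b,j)$ is old if $j<k$ or $b$ is closed. All other neurons and indices are *new*.

Superscripts $1$ and $2$ refer to old and new coordinates. Thus $\theta$ splits into diagonal parts $\theta^{11},\theta^{22}$ and an off-diagonal part $\xi$.

Let $\theta_k^*$ be the network of width $k$ with middle layers $\operatorname{diag}(\Sigma_1^{1/L},\dots,\Sigma_k^{1/L})$, in which column $j$ of $W_L=W_1^\top$ is $\Sigma_j^{1/L-1/2}\sum_b\sqrt{\mu_{b,j}}\,e_{(b,j)}$.

**Proposition 4.3.** *Let $\bar\theta\in\mathcal G$ and $1\le k\le r+1$. There are times $T_k(\alpha)$, and symmetries that converge as $\alpha\to0$, such that in the resulting coordinates*

$$\theta^{11}(T_k)\to\theta^*_{k-1},\qquad|\xi(T_k)|+|\theta^{22}(T_k)|=O(\alpha).$$

*If $k\le r$, then also $\theta^{22}(T_k)/\alpha\to\bar\eta_k$.*

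**Proposition 4.4.** *For $\bar\theta\in\mathcal G$ and small $\alpha$, the flow converges to zero loss. Its length after $T_{r+1}$ is $o(1)$, and $\sigma_{r+1}(W_{L:1}(t))=O(\alpha^L)$ uniformly for $t\ge T_{r+1}$.*

## 5 Conclusion

For every block-diagonal completion problem, a factorization of depth at least three selects an aligned completion from almost every vanishing initialization. Each new neuron absorbs one singular direction from every open block before the next neuron grows. Our bounds are not uniform in the data or the dimension. Explicit thresholds on $\alpha$ and extensions to other observation patterns are left open.

## References

- E. M. Achour, U. L. Hryniewicz, M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268, 2025.
- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
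- S. Arora, N. Cohen, W. Hu, Y. Luo. Implicit regularization in deep matrix factorization. NeurIPS, 2019.
- B. Bah, H. Rauhut, U. Terstiege, M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference*, 2022.
- Z. Bai, J. Zhao, Y. Zhang. Connectivity shapes implicit regularization in matrix factorization models for matrix completion. NeurIPS, 2024.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- N. Cohen, G. Menon, Z. Veraszto. Deep linear networks for matrix completion—an infinite depth limit. *SIAM J. Appl. Dyn. Syst.*, 2023.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- D. Gissin, S. Shalev-Shwartz, A. Daniely. The implicit bias of depth: How incremental learning drives generalization. ICLR, 2020.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
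- Y. Gusev, E. Golikov, D. Yarotsky. The accuracy well: Nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439, 2026.
- A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933, 2021.
- A. Kumar, J. Haupt. Towards understanding gradient flow dynamics of homogeneous neural networks beyond the origin. arXiv:2502.15952, 2025.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. ICLR, 2021.
- S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
- G. Menon. The geometry of the deep linear network. arXiv:2411.09004, 2024.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.
- B. Shin, C. Yun. Implicit bias and loss of plasticity in matrix completion: Depth promotes low-rankness. ICLR, 2026. arXiv:2603.04703.
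- M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.
- D. Yarotsky, E. Golikov, Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

## A Further Related Works

**Incremental learning.** The separation of time scales caused by depth appears in Gissin et al. (2020) and Li et al. (2021). Jacot et al. (2021) propose a saddle-to-saddle description and analyze the first escape when the leading singular value is simple. Gusev et al. (2026) use that result, and Kumar and Haupt (2025) study the first escape for homogeneous networks. We take the approximation (4) and its projection to the sphere from this line of work. Yarotsky et al. (2026) obtain complete trajectories for a different model, CP factorization of diagonal tensors.

Our limit differs from the output of the exact greedy low-rank procedure of Li et al. Suppose the blocks are positive semidefinite and all their positive eigenvalues are distinct. Each greedy component then starts in one block and stays there. That procedure returns $M$, of rank $\sum_b\operatorname{rank}M_b$, whereas our limit has rank $\max_b\operatorname{rank}M_b$.

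**Disconnected observations.** At depth two and under technical assumptions, Bai et al. (2024) obtain minimum nuclear norm when the observation components are complete bipartite. Nuclear norm does not distinguish $M$ from an aligned completion.

**Tools.** Conservation of $D_l$ is from Arora et al. (2018) and Du et al. (2018). Bah et al. (2022) apply Łojasiewicz's inequality and strict-saddle avoidance to linear networks. Rescaling a singular flow to an analytic one is a classical device; see Achour et al. (2025) for its use at degenerate saddles.

## B Proof for Section 3

### B.1 Proof for Theorem 3.1

Admissibility is invariant under symmetries. Backward induction on $k$, using Proposition 4.1(a,b), shows that $\mathcal G$ has null complement.

The product of $\theta_r^*$ is an aligned completion, and symmetries preserve this class. Propositions 4.3 and 4.4 therefore give (a)–(c).

A nonnegative rank-one block has nonnegative leading singular vectors. A positive $\bar\theta$ thus has positive $z_{(b,1)}$ in the coordinates of Section 4, and Proposition 4.1(c) gives the last assertion. ∎

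### B.2 Proof for Corollary 3.2

Let $W$ be a completion and $Y$ its best approximation of rank at most $k$. Discarding off-diagonal blocks does not increase the nuclear norm. The nuclear distance from a matrix to the matrices of rank at most $k$ is the sum of its singular values beyond the $k$-th (Bhatia, 1997). Hence

$$\sum_{j>k}\sigma_j(W)=\|W-Y\|_*\ge\sum_b\|M_b-Y_{bb}\|_*\ge\sum_{j>k}\Sigma_j .$$

Aligned completions therefore minimize every tail sum, and in particular the rank and the nuclear norm. For $p<1$, combine

$$\sum_j\min(\sigma_j,t)=\min_k\Big(kt+\sum_{j>k}\sigma_j\Big)\quad\text{with}\quad\sigma^p=p(1-p)\int_0^\infty\min(\sigma,t)\,t^{p-2}dt .$$

Symmetries preserve the Gaussian law and act transitively on aligned completions. The limit is equivariant, so its law is the unique invariant probability measure on this set. ∎

## C Proof for Section 4

### C.1 Proof for Proposition 4.1

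Put $\mu_*=\max_i\mu_i$.

**Step 1: blow-up.** Along (4), we have $\frac d{dt}|\eta|^2=2LP$ and $\dot P=|\nabla P|^2$. Since $P$ is multilinear, $\Delta P=0$ and the flow preserves volume.

Let $E$ be the compact set of points in a fixed closed ball about $0$ whose trajectories always satisfy $P\le0$. The time-one map $F$ sends $E$ onto a subset of $E$ of equal measure. Thus $\int_E(P\circ F-P)=0$, so almost every point of $E$ is critical. The critical set is null, and hence so is $E$.

For almost every trajectory, therefore, $P$ becomes positive. In the time $\int|\eta|^{L-2}dt$, the direction $\eta/|\eta|$ follows gradient ascent of $P$ on the unit sphere. Consequently $\frac d{dt}|\eta|\ge c|\eta|^{L-1}$ from then on, and the solution blows up in finite time. The rescaled time diverges, because $\frac d{dt}\log|\eta|\le C|\eta|^{L-2}$.

An analytic gradient flow on a compact manifold converges (Łojasiewicz, 1965). For almost every initial point, the linearization at the limit has no positive eigenvalue, by the center-stable manifold theorem (Shub, 1987; Bah et al., 2022). The limiting direction $\eta^*$ thus satisfies $\nabla P(\eta^*)=\lambda\eta^*$ with $\lambda>0$. For almost every initial point it also satisfies

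$$h^\top\nabla^2P(\eta^*)h\le\lambda|h|^2\qquad\text{for all }h\perp\eta^*.\tag{6}$$

**Step 2: the limiting direction.** The identity $W_{l+1}^\top\nabla_{W_{l+1}}P=(\nabla_{W_l}P)W_l^\top$ gives $D_l=0$ at $\eta^*$. Hence its layers have the form $\sum_js_jq_{l,j}q_{l-1,j}^\top$, with $s_j>0$ and orthonormal families $(q_{l,j})_j$. The critical-point equations for the outer layers give

$$Mq_{0,j}=\kappa_jq_{L,j},\qquad Mq_{L,j}=\kappa_jq_{0,j},\qquad\kappa_j=\lambda s_j^{2-L}.$$

Since $M\succeq0$, it follows that $q_{0,j}=q_{L,j}$ is an eigenvector of $M$ with eigenvalue $\kappa_j$. Two cases violate (6).

- Suppose some $\kappa_j<\mu_*$, and choose $i$ with $\mu_i=\mu_*$. Let $h$ have outer layers $q_{1,j}e_i^\top$ and $e_iq_{L-1,j}^\top$, and zero middle layers. Then $h\perp\eta^*$, and its Rayleigh quotient is $\mu_*s_j^{L-2}>\lambda$.
- Suppose all $\kappa_j=\mu_*$ and there are at least two summands. All $s_j$ are then equal. Scaling a single summand shows that it is a Hessian eigenvector with eigenvalue $(L-1)\lambda$. The same holds for the summands built from $(q_{l,1}\pm q_{l,2})/\sqrt2$. Their difference is proportional to $h=(q_{l,1}q_{l-1,2}^\top+q_{l,2}q_{l-1,1}^\top)_l$, which is orthogonal to $\eta^*$.

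So for almost every initial point, $\eta^*$ has one summand and $\kappa_1=\mu_*$. Call such a trajectory *simple*.

**Step 3: the remainder is bounded.** On a simple trajectory, $\omega=1+\sigma_2(W_2)$ is $o(|\eta|)$. Lemma D.1(iii) and Step 1 give

$$\Big|\frac d{dt}\omega^{-1}\Big|\le C|\eta|^{L-3}\le-C'\frac d{dt}|\eta|^{-1}.$$

If $\omega$ were unbounded, integration up to $t_*$ would give $\omega^{-1}\le C'|\eta|^{-1}$ at all late times. This contradicts $\omega=o(|\eta|)$.

**Step 4: analytic coordinates at infinity.** Use hidden frames with first vector $q_l$, rotating with generator $\dot q_lq_l^\top-q_l\dot q_l^\top$. For $l<L$, the first row of $W_l$ is then orthogonal to its other rows. We may therefore write

$$W_1=\begin{pmatrix}v^\top/\epsilon\\N_1\end{pmatrix},\quad W_l=\begin{pmatrix}s_l&\epsilon\beta_l^\top\\-\epsilon N_l\beta_l/s_l&N_l\end{pmatrix}\ \ (1<l<L),\quad W_L=\big(s_Lu,\ \ \epsilon u\beta_L^\top+N_L\big),$$

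where $|u|=|v|=1$, $N_1v=0$, $N_L^\top u=0$, and now $s_l=\epsilon^{-1}+\epsilon\delta_l$. The coordinates $(\epsilon,u,v,N,\beta,\delta)$ range over an analytic manifold that extends through $\epsilon=0$. In this step and the next, $O(\epsilon)$ means $\epsilon$ times a function that is analytic near $\epsilon=0$.

The following matrices are analytic there:

$$\epsilon W_l,\quad\Pi_lW_l,\quad W_{l+1}\Pi_l,\quad W_3W_2\Pi_1,\quad\Pi_{L-1}W_{L-1}W_{L-2},\quad D_l .$$

With $\delta_1=0$, the first row of $D_l$ is

$$\big(2(\delta_{l+1}-\delta_l),\ \beta_{l+1}^\top\big)+O(\epsilon).\tag{7}$$

Let primes denote derivatives in the time $d\tau=\epsilon^{2-L}dt$. In formula (15) of Appendix D, the inverse is $\epsilon^2$ times an analytic matrix, and the other factor is $\epsilon^{1-L}$ times an analytic vector. Thus $q_l'=O(\epsilon)$. Substitution into (4) now gives

$$\begin{aligned}
\epsilon'&=-\epsilon\,(u^\top Mv+O(\epsilon)),&N_l'&=O(\epsilon)\quad(1<l<L),\\
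u'&=Mv-(u^\top Mv)u+O(\epsilon),&N_L'&=-uu'^\top N_L+O(\epsilon),\\
v'&=Mu-(u^\top Mv)v+O(\epsilon),&N_1'&=-N_1v'v^\top+O(\epsilon).
\end{aligned}$$

The $D_l$ change only through the rotation of the frames, so $D_l'=O(\epsilon)$. By (7), also $(\beta,\delta)'=O(\epsilon)$.

The vector field is therefore analytic, and it vanishes on

$$\mathcal E=\{\epsilon=0,\ u=v\in\ker(M-\mu_*I)\}.$$

Its linearization normal to $\mathcal E$ is block triangular. The eigenvalues are among $-\mu_*$, $-\mu_i-\mu_*$, and $\mu_i-\mu_*$ for $\mu_i<\mu_*$. All are negative, so Lemma D.3 applies.

On a simple trajectory, Step 3 and Lemma D.1(i) bound $N$ and $\epsilon\beta$. The first rows of the conserved $D_l$ then bound $\beta$ and $\delta$. The trajectory thus accumulates on $\mathcal E$, and so converges exponentially to a point of $\mathcal E$. Write $u^*$ for the limit of $u$ and $v$. The frames converge too, because $q_l'=O(\epsilon)$.

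**Step 5: proof of (a) and (b).** Let $J$ be the linear map $(a,a')\mapsto(e_1e_1^\top a',e_1e_1^\top a)$. In the moving frames,

$$z_i'=(\mu_iJ+O(\epsilon))z_i .$$

The matrix $J-I$ is negative semidefinite, with kernel spanned by $(e_1,e_1)$, and $\epsilon$ decays exponentially. For $\mu_i>0$, Grönwall's inequality and variation of constants give

$$e^{-\mu_i\tau}z_i\longrightarrow c_i(e_1,e_1)\qquad\text{exponentially fast}.\tag{8}$$

For $\mu_i=0$, $z_i$ is constant in the original frames. Thus a simple trajectory is admissible whenever all the $c_i$ are nonzero. The limit of $\nu_b$ is then the direction of $(c_i)$ restricted to the top eigenspace of $M_b$. Since $\epsilon e^{\mu_*\tau}$ has a positive limit, $(c_i)_{\mu_i=\mu_*}$ is a positive multiple of $u^*$.

For initial points near $\mathcal E$, define

$$\Psi=\big(\text{limit point in }\mathcal E,\ \ (\epsilon c_i)_{0<\mu_i<\mu_*}\big),$$

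where $\epsilon$ is the initial value. The initial vector $\epsilon z_i$ is analytic, and the fundamental matrices in (8) converge uniformly on the complex neighborhoods of Lemma D.3. Hence $\Psi$ is analytic, including at $\epsilon=0$.

On $\{\epsilon=0\}$ we have $\epsilon c_i=(u_i+v_i)/2$. These functions vanish on $\mathcal E$ and have independent differentials there. The first component of $\Psi$ is the identity on $\mathcal E$. Therefore $\Psi$ is a submersion near $\mathcal E$, and preimages of null sets under it are null.

In particular, all $c_i$ are nonzero almost everywhere near $\mathcal E$. Next, fix $u^*$ and the second component of $\Psi$; these determine $S$. Since $Su^*=0$, the linear map

$$(N_1,\dots,N_L)\mapsto(N_1S,N_2,\dots,N_{L-1},SN_L)$$

is onto the space of remainders. By Fubini's theorem, the points near $\mathcal E$ whose successor lies in a given invariant null set form a null set.

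Finally, restore the vectors $q_l$. Locally this is a smooth map from the product of our coordinate manifold with $L-1$ spheres to the parameter space, which has the same dimension. It therefore preserves null sets. Every simple trajectory reaches the region just considered at a rational time, and the flow maps are diffeomorphisms onto their images. This proves (a) and (b).

**Step 6: proof of (c).** Ignore the constant $z_i$ with $\mu_i=0$. All remaining entries stay positive, so $P>0$ and $\eta^*\ge0$. We first show that the trajectory is simple.

At $\eta^*$, the restriction of $W_1^\top W_1$ to each eigenspace of $M$ is a multiple of an entrywise nonnegative orthogonal projector. By Perron–Frobenius, its range has a nonnegative orthonormal basis. Thus all vectors $q_{l,j}=W_lq_{l-1,j}/s_j$ in Step 2 can be chosen nonnegative.

If the trajectory is not simple, the vector $h$ of Step 2 is nonnegative and orthogonal to $\eta^*$. It is therefore supported off the support of $\eta^*$. The Hessian is entrywise nonnegative and maps $\eta^*$ to $(L-1)\lambda\eta^*$, so it preserves that coordinate subspace. Perron–Frobenius then provides an eigenvector $h\ge0$ with $h\perp\eta^*$ and eigenvalue $\lambda'>\lambda$.

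Write $\eta=a\eta^*+\eta_+$, with $\eta_+\ge0$ and $a=(1-o(1))|\eta|$. Since $P$ has nonnegative coefficients,

$$\frac d{dt}\langle h,\eta\rangle\ge\langle h,\nabla^2P(a\eta^*)\eta_+\rangle=\lambda'a^{L-2}\langle h,\eta\rangle .$$

But $\frac d{dt}\log|\eta|=(\lambda+o(1))|\eta|^{L-2}$. The positive quantity $\langle h,\eta\rangle/|\eta|$ is therefore eventually increasing, although it tends to zero. This contradiction shows that the trajectory is simple.

Let $q_l^*\ge0$ be the limit of $q_l$. Entrywise, $H\ge(1-o(1))s^{L-2}q_{L-1}^*q_1^{*\top}$. Hence

$$\big(\log\langle z_i,(q_{L-1}^*,q_1^*)\rangle\big)'\ge\mu_i-o(1).$$

The exponential convergence in (8) now forces $c_i\ne0$. ∎

### C.2 Proof for Proposition 4.2

**Step 1: the plateau.** On bounded sets and bounded time intervals, $\theta(\alpha^{2-L}t)/\alpha$ solves (4) up to an error with integral $o(1)$. By Grönwall's inequality, it converges to $\eta(t)$ uniformly on compact subsets of $[0,t_*)$.

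Choose $t(\alpha)\uparrow t_*$ sufficiently slowly, and put $T'=\alpha^{2-L}t(\alpha)$. Then $|\theta|\le\alpha\log(1/\alpha)$ on $[0,T']$. At $T'$, for a constant $C_0>0$,

$$\sigma_2(W_2)\le C_0\alpha,\qquad|\zeta_b|/\alpha\to\infty,\qquad\varrho_b\to0,$$

and $q_l$, $\nu_b$, $\operatorname{rem}/\alpha$ have the required limits.

**Step 2: the leading neuron.** Use the time $d\tau=s^{L-2}dt$, starting from $\tau=0$ at $T'$. Set

$$\bar\tau=\log^2(1/\alpha),\qquad K^L=2n|M|+1,\qquad c_0^2=\min_b\frac{\mu_{b,1}}{2K^{L-2}} .$$

Work on the largest initial subinterval of $[0,\bar\tau]$ on which, for every $b$,

$$\sigma_2(W_2)\le2C_0\alpha,\quad s\le K,\quad\varrho_b\le1,\quad|\zeta_b|\ge\tfrac14\min\big(c_0,|\zeta_b(0)|e^{\mu_{b,1}\tau/2}\big).\tag{9}$$

There $s\ge|\zeta_b|/3\gg\alpha$, so Lemma D.1 applies with $\omega=\alpha$. With $e=\alpha+|f|s^{2-L}$, (9) implies

$$\int\frac e{|\zeta_b|}\,d\tau=o(1),\qquad\int\frac\alpha s\,d\tau=o(1).\tag{10}$$

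The second quantity in (3) changes only through $f$, so $|x_b|^2-|y_b|^2=O(\alpha)$. Also $X_b=s^{L-2}x_by_b^\top+O(\alpha)$. Put $\lambda_b=s^{L-2}|x_b|^2$. Lemma D.1(iv) becomes

$$(x_b\pm y_b)'=(\pm M_b-\lambda_bI)(x_b\pm y_b)+O(e).$$

The scalar $\lambda_b$ cancels from directions and ratios. Therefore

$$(\log|\zeta_b|)'=\mu_{b,1}-\lambda_b+O\Big(\frac e{|\zeta_b|}\Big),\qquad|\nu_b'|\le\frac{Ce}{|\zeta_b|},\qquad\varrho_b'\le-c\varrho_b+\frac{Ce}{|\zeta_b|}.\tag{11}$$

By (10), the quantities $\sup\varrho_b$, $\int\varrho_b\,d\tau$ and $\int|\nu_b'|\,d\tau$ are $o(1)$.

**Step 3: (9) persists.** Lemma D.1(iii) and (10) show that $\sigma_2(W_2)$ changes by $o(\alpha)$.

Since $\dot\phi=-|\nabla\phi|^2+O(|f|)$, we have $|R|\le|M|+o(1)$. Thus $s^L=\sum_b\lambda_b+o(1)\le2n|M|+o(1)$.

Finally, $\varrho_b\le1$ gives $|x_b|\le|\zeta_b|$, so $\lambda_b\le\mu_{b,1}/2$ whenever $|\zeta_b|\le c_0$. By (11), the last bound in (9) holds with $\frac12$ in place of $\frac14$.

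All four bounds have improved strictly, so they hold on the whole of $[0,\bar\tau]$.

**Step 4: the remainder is frozen.** By Lemma D.1 and (10), the $q_l$ change by $o(1)$, and the middle layers of $\operatorname{rem}$ change by $o(\alpha)$.

The matrix $S$ is block diagonal and commutes with $M$, so

$$|SRW_1^\top|\le C(|SW_L|+|W_1S|)\le C'\Big(\alpha+s\sum_b\varrho_b\Big).$$

Also $H^\top\Pi_{L-1}=O(\alpha s^{L-3})$. The product rule gives

$$|(SW_L\Pi_{L-1})'|\le C\alpha\Big(\sum_b|\nu_b'|+\sum_b\varrho_b+\frac\alpha s\Big)+C|f|s^{2-L}.$$

The integral of the right side is $o(\alpha)$. The same calculation applies to $\Pi_1W_1S$.

**Step 5: choice of $T$.** For $\tau\ge\bar\tau/4$, (9) gives $|\zeta_b|\ge c_0/4$. Then (11) gives $\varrho_b=O(\alpha)$ for $\tau\ge\bar\tau/2$, and hence $|Sx|+|Sy|=O(\alpha)$.

The interval $[\bar\tau/2,\bar\tau]$ has diverging duration in $t$, while $\int|\nabla\phi|^2dt=O(1)$. Choose $T$ in it with $|\nabla\phi|=o(1)$. Block $b$ of $(\nabla_{W_L}\phi)q_{L-1}$ equals $s^{L-2}(\lambda_b-\mu_{b,1})x_b+o(1)$. Thus $\lambda_b\to\mu_{b,1}$, which gives the limits of $s$, $x$ and $y$.

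The contribution of $[0,T']$ to (5) is $\alpha^{1-o(1)}$. The rest is at most $C\int(\alpha^2/s+\sqrt\alpha\,s)\,d\tau=o(1)$. ∎

### C.3 Proof for Proposition 4.3

For $k=1$, take $T_1=0$. Assume the statement for some $k\le r$.

When $\xi=0$, the loss splits as $\phi^1(\theta^{11})+\phi^2(\theta^{22})$. Here $\phi^1(\theta^*_{k-1})=0$, and $\phi^2$ is the completion loss for the new indices. Take $K_0$ from Proposition 4.2 for $\phi^2$. For a small constant $\delta$, let

$$\mathcal K=\{|\theta^{11}-\theta^*_{k-1}|\le\delta,\ \ |\xi|\le\delta,\ \ |\theta^{22}|\le K_0+1\}.$$

Changing the signs of all old coordinates replaces $\xi$ by $-\xi$ and preserves $\phi$. The words *even* and *odd* refer to this operation.

**Step 1: coordinates.** Put $Q_0=Q_L=I$. For $0<l<L$, put

$$Q_l=\begin{pmatrix}I&-(W_{L-1:l+1}^{11})^{-1}W_{L-1:l+1}^{12}\\W_{l:2}^{21}(W_{l:2}^{11})^{-1}&I\end{pmatrix}.$$

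The first block column spans the image of the old neurons under $W_{l:2}$. The second spans the kernel of the old rows of $W_{L-1:l+1}$. The network $\tilde W_l=Q_l^{-1}W_lQ_{l-1}$ therefore has the same product as $\theta$, and block-diagonal middle layers $\operatorname{diag}(\check W_l,\hat W_l)$. Write $\check H,\hat H$ for the products of these layers, and $\tilde A_b,\tilde B_b$ for the outer factors.

For a closed block,

$$X_b=\tilde A_b^{11}\check H\tilde B_b^{11}+\tilde A_b^{12}\hat H\tilde B_b^{21}.\tag{12}$$

For an open block, write $\operatorname{Sc}(Y)=Y^{22}-Y^{21}(Y^{11})^{-1}Y^{12}$ and define

$$\hat A_b=\operatorname{Sc}(\tilde A_b),\qquad\hat B_b=\big(I-\tilde B_b^{21}(X_b^{11})^{-1}\tilde A_b^{12}\hat H\big)\operatorname{Sc}(\tilde B_b).$$

Eliminating $\tilde A_b^{21}$ by row operations and $\tilde B_b^{12}$ by column operations preserves $X_b^{11}$ and $\operatorname{Sc}(X_b)$. Multiplying out then gives $\operatorname{Sc}(X_b)=\hat A_b\hat H\hat B_b$, that is,

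$$X_b^{22}=\hat A_b\hat H\hat B_b+X_b^{21}(X_b^{11})^{-1}X_b^{12}.\tag{13}$$

By (12) and (13), $\phi=\tilde\phi\circ\pi$ for a smooth function $\tilde\phi$. The map $\pi=(\check\theta,\hat\theta,\psi)$ has the following components.

| | Middle layers | Open blocks | Closed blocks | Parity |
|---|---|---|---|---|
| $\check\theta$ | $\check W_l$ | $X_b^{11}$ | $\tilde A_b^{11},\tilde B_b^{11}$ | even |
| $\hat\theta$ | $\hat W_l$ | $\hat A_b,\hat B_b$ | none | even |
| $\psi$ | none | $X_b^{12},X_b^{21}$ | $\tilde A_b^{12},\tilde B_b^{21}$ | odd |

At $\xi=0$, we have $\hat\theta=\theta^{22}$, and $\check\theta$ is a submersion depending only on $\theta^{11}$. Also, $\psi$ can be varied arbitrarily through $A_b^{21},B_b^{12}$ in open blocks and $A_b^{12},B_b^{21}$ in closed blocks. For small $\delta$, $\pi$ is thus a submersion on $\mathcal K$, and

$$|\nabla\tilde\phi|\le C|\nabla\phi|=C|\dot\theta|,\qquad\hat\theta=\theta^{22}+O(|\xi|^2).$$

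Let $T^\sharp$ be the first time after $T_k$ at which $\theta$ reaches $\partial\mathcal K$ or

$$\int_{T_k}^t\big(\alpha^2|\hat\theta|^{L-3}+\sqrt\alpha\,|\hat\theta|^{L-1}\big)dt=1.$$

We allow $T^\sharp=\infty$. Steps 2–4 take place before $T^\sharp$, where $\int|\dot\theta|\,dt\le C$ by Lemma D.2(a).

**Step 2: $\xi=O(\alpha)$.** If $\mu_i=0$ and $i\in I_b$, then $\frac d{dt}|W_L^\top e_i|^2=-2|X_b^\top e_i|^2$, and similarly for $W_1e_i$. Hence $z_i=O(\alpha)$ at all times.

In a closed block, the columns of $HB_b$ with $\mu_i>0$ are uniformly linearly independent. The other columns of both $HB_b$ and $R_b$ are $O(\alpha)$. The equation $\dot A_b=-R_b(HB_b)^\top$ therefore bounds the columns of $R_b$ with $\mu_i>0$ by $C(|\dot\theta|+\alpha^2)$. The equation for $\dot B_b$ does the same for rows, and the remaining entries are $O(\alpha^2)$. Thus

$$|R_b|\le C(|\dot\theta|+\alpha^2)\qquad\text{for closed }b.\tag{14}$$

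By parity, the derivative of $\pi$ in the direction $\xi$ is $(0,0,\psi)+O(|\xi|^2)$. Consequently,

$$\tfrac12\tfrac d{dt}|\xi|^2=-\langle\psi,\partial_\psi\tilde\phi\rangle+O(|\xi|^2|\dot\theta|).$$

By (13), an open block contributes the quantity $\Gamma$ of Lemma D.4 to this inner product. We have $R_bX_b^\top=-\dot A_bA_b^\top$ and $X_b^\top R_b=-B_b^\top\dot B_b$, so that lemma bounds the contribution below by $-C|\xi|^2|\dot\theta|$. A closed block contributes $2\langle R_b,\tilde A_b^{12}\hat H\tilde B_b^{21}\rangle$. Using (14), we obtain

$$\tfrac d{dt}|\xi|^2\le C|\xi|^2\big(|\dot\theta|+\alpha^2|\hat\theta|^{L-3}\big).$$

Grönwall's inequality gives $\xi=O(\alpha)$.

**Step 3: the old part barely moves.** Evenness gives $\dot\theta^{11}=-\nabla\phi^1(\theta^{11})+O(\alpha^2)$. Hence

$$\tfrac d{dt}\phi^1(\theta^{11})=-|\dot\theta^{11}|^2+O(\alpha^2|\dot\theta|).$$

Since $\phi^1$ is nonnegative and starts at $o(1)$, we get $\int|\dot\theta^{11}|^2dt=o(1)$. By Lemma D.2(b), $\theta^{11}$ moves by $o(1)$.

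**Step 4: the new part follows its own loss.** We have $\dot\pi=-D\pi\,D\pi^\top\nabla\tilde\phi$. The $\hat\theta$ row of $D\pi\,D\pi^\top$ equals $(0,I,0)$ at $\xi=0$. Its first two blocks are even and its third is odd. Therefore

$$\tfrac d{dt}\hat\theta=-\partial_{\hat\theta}\tilde\phi+O\big(\alpha^2|\dot\theta|+\alpha|\partial_\psi\tilde\phi|\big).$$

Since $\tilde\phi$ is even in $\psi$, we have $|\partial_\psi\tilde\phi|\le C\min(\alpha,|\dot\theta|)$. This has integral $o(1)$ by Lemma D.2(b). Equations (12)–(14) also give

$$|\partial_{\hat\theta}\tilde\phi-\nabla\phi^2(\hat\theta)|\le C\alpha^2\big(|\hat\theta|^{L-1}+|\dot\theta|+\alpha^2|\hat\theta|^{L-3}\big),$$

whose integral is $O(\alpha^{3/2})$. Thus $\frac d{dt}\hat\theta=-\nabla\phi^2(\hat\theta)+f$ with $\int|f|\,dt=o(\alpha)$.

The matrices $D_l$ of the network $\hat\theta$ differ by $O(|\xi|^2)$ from the blocks $D_l^{22}$ of $\theta$. They are therefore $O(\alpha^2)$.

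**Step 5: induction.** If $T^\sharp<\infty$, continue $\hat\theta$ beyond it by exact gradient flow on $\phi^2$. Proposition 4.2 applies to this curve and provides a duration $T$. Its bounds and Steps 2–3 show that neither stopping condition can occur by $T_k+T$ when $\alpha$ is small. Set $T_{k+1}=T_k+T$.

Choose bases of the new neurons beginning with $q_l$, and eigenbases of the new indices beginning with $\nu_b$. These bases can be chosen to converge as $\alpha\to0$. Recall that $\theta^{22}=\hat\theta+O(\alpha^2)$.

By Proposition 4.2 and Lemma D.1(i), neuron $k$ converges to neuron $k$ of $\theta_k^*$. All other entries of $\theta^{22}$ are $O(\alpha)$. The part that is new at stage $k+1$, divided by $\alpha$, converges to $\Phi(\bar\eta_k)$. Together with Steps 2–3, this proves the statement for $k+1$. ∎

### C.4 Proof for Proposition 4.4

The loss at $T_{r+1}$ is $o(1)$. Apply Lemma D.2(a) until the first exit from a fixed ball around the limiting network. The length traveled is $o(1)$, so no exit occurs and the flow converges to a critical point. There are finitely many critical values, so the limiting loss is zero for small $\alpha$.

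Use the coordinates of Appendix C.3 with $k=r+1$. Every block is now closed, and

$$W_{L:1}=Z+Y,\qquad Z=\tilde W_L^{11}\check H\tilde W_1^{11},\qquad Y=\tilde W_L^{12}\hat H\tilde W_1^{21}.$$

Let $\chi=(\theta^{22},\xi)$. Since $\operatorname{rank}Z\le r$ and $Y=O(|\chi|^L)$, it suffices to prove $\chi=O(\alpha)$. We work as long as $|\chi|\le|\chi(T_{r+1})|+\alpha$.

The derivative of $\pi$ in the direction $\chi$ is $(0,\hat\theta,\psi)+O(|\chi|^2)$. Also, $Y$ is homogeneous of degree $L$ in $(\hat\theta,\psi)$. Hence

$$\tfrac12\tfrac d{dt}|\chi|^2=-L\langle R,Y\rangle+O(\alpha^2|\dot\theta|).$$

Choose a singular value decomposition of $R$ with each pair $u,v$ supported in one block. Let $\rho=o(1)$ be the singular value of such a pair, and put $g=|W_{L:2}^\top u|+|W_{L-1:1}v|$. Equation (2) gives $\rho g\le2|\dot\theta|$. Since the $Q_l$ and $\check H$ are uniformly invertible,

$$|u^\top Zv|\le Cg^2,\qquad|u^\top Yv|\le C\min(\alpha g,\alpha^L).$$

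The equations $Rv=\rho u$ and $R^\top u=\rho v$ give $|Mu|+|Mv|\le C(g+\rho)$. Thus $|u^\top Mv|\le C|Mu||Mv|\le C'(g^2+\rho^2)$. As $\rho=u^\top(Z+Y-M)v$, it follows that

$$u^\top Yv\ge\rho/2-Cg^2 .$$

This has two consequences. First, $-u^\top Yv\le C\min(g^2,\alpha^L)\le Cg\alpha^{L/2}$. Summing over the singular pairs gives

$$-\langle R,Y\rangle\le C\min\big(\alpha^L|R|,\ \alpha^{L/2}|\dot\theta|\big).$$

Second, $\rho\le C(g^2+\alpha g)$. For the largest singular value this gives

$$|\dot\theta|\ge c\min(\phi^{3/4},\phi/\alpha).$$

Take $\gamma\le1/4$ in Lemma D.2, use $dt=|d\phi|/|\dot\theta|^2$, and divide the trajectory into three parts.

- While $\phi\ge\alpha^4$, we have $\int|R|\,dt\le C\int|d\phi|/\phi=O(\log(1/\alpha))$.
- While $\alpha^{1/\gamma}\le\phi\le\alpha^4$, the length is $O(\alpha\log(1/\alpha))$.
- Afterwards the length is $O(\alpha)$, by Lemma D.2(a).

The total increase of $|\chi|^2$ is therefore at most $C(\alpha^L+\alpha^{1+L/2})\log(1/\alpha)+o(\alpha^2)$. For $L\ge3$ this is $o(\alpha^2)$, so the bound on $\chi$ holds for all time. ∎

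## D Useful Lemmas

**Lemma D.1.** *Suppose $\dot W_l=-W_{L:l+1}^\top RW_{l-1:1}^\top+f_l$ with $R$ bounded. Suppose also that $\sigma_2(W_2)=O(\omega)$, $D_l=O(\omega^2)$, and $\omega/s$ is sufficiently small. Then:*

*(i) $\Pi_lW_l$ and $W_{l+1}\Pi_l$ are $O(\omega)$. Up to errors $O(\omega)$,*

$$W_1=q_1y^\top,\qquad W_l=sq_lq_{l-1}^\top\ \ (1<l<L),\qquad W_L=xq_{L-1}^\top,\qquad|x|=|y|=s.$$

*(ii) $\dot q_l=O(\omega s^{L-3}+|f|/s)$.*

*(iii) The derivatives of $\sigma_2(W_2)$ and of $\Pi_lW_l\Pi_{l-1}$, $1<l<L$, are $O(\omega^2s^{L-3}+|f|)$.*

*(iv) Up to errors $O(\omega s^{L-2}+|f|)$, we have $\dot x=-s^{L-2}Ry$ and $\dot y=-s^{L-2}R^\top x$.*

*Proof.* By Weyl's inequality, the squared singular values of adjacent layers differ by $O(\omega^2)$. Also $\|W_{l+1}\Pi_l\|^2\le\|\Pi_lW_l\|^2+\|D_l\|$. These facts give (i).

With $G_l=W_lW_l^\top$, differentiation of the eigenvector equation gives

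$$\dot q_l=\big(\|G_l\|I-\Pi_lG_l\Pi_l\big)^{-1}\Pi_l\big(\dot W_lW_l^\top+W_l\dot W_l^\top\big)q_l.\tag{15}$$

The inverse is $O(s^{-2})$, and (i) gives $\Pi_l\dot W_l=O(\omega s^{L-2}+|f|)$. This proves (ii).

The gradient part of $\Pi_l\dot W_l\Pi_{l-1}$ contains the two small factors $W_{l+1}\Pi_l$ and $\Pi_{l-1}W_{l-1}$. The derivative of $\sigma_2(W_2)$ is bounded by the supremum of $|u^\top\dot W_2v|$ over unit $u,v$ orthogonal to the top singular vectors. For such vectors, $W_3u$ and $W_1^\top v$ are $O(\omega)$. Statements (iii) and (iv) now follow from (i), (ii) and the product rule. ∎

**Lemma D.2.** *Consider segments of gradient trajectories of $\phi$ in a fixed compact set.*

*(a) There are $C$ and $\gamma\in(0,1)$ such that a segment on which the loss drops by $\Delta$ has length at most $C\Delta^\gamma$.*

*(b) If $0\le h\le|\dot\theta|$ along a family of segments and $\int h^2dt\to0$, then $\int h\,dt\to0$.*

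*Proof.* A polynomial has a finite set $\mathcal C$ of critical values. Łojasiewicz's gradient inequality and compactness give $|\nabla\phi|\ge c\operatorname{dist}(\phi,\mathcal C)^{1-\gamma}$ for all small $\gamma>0$. Integrating the length element $|d\phi|/|\nabla\phi|$ proves (a).

The same integration bounds the length traveled while $|\nabla\phi|\le\varepsilon$ by $C\varepsilon^\gamma$. The remaining time is at most $C\varepsilon^{-2}$. Hence

$$\int h\,dt\le C\varepsilon^\gamma+C\varepsilon^{-1}\Big(\int h^2dt\Big)^{1/2},$$

which proves (b). ∎

**Lemma D.3.** *Suppose an analytic vector field vanishes on an analytic manifold $\mathcal E$, and its normal eigenvalues at a point of $\mathcal E$ have negative real parts. Then solutions starting in a small complex neighborhood of that point converge uniformly and exponentially to points of the complexified $\mathcal E$. The limit is analytic in the initial point.*

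*Proof.* Take local coordinates $(a,b)$, centered at the point, with $\mathcal E=\{b=0\}$. Then $a'=O(|b|)$ and $b'=\Lambda b+O((|a|+|b|)|b|)$, where $\Lambda$ is stable. A Hermitian Lyapunov form for $\Lambda$ gives $|b(\tau)|\le Ce^{-c\tau}|b(0)|$. Thus $a$ stays small and converges. Uniform limits of holomorphic maps are holomorphic. ∎

The last lemma removes the need for spectral gaps within a block.

**Lemma D.4.** *Let $M$ be diagonal, with $M^{11}\succeq\mu I$ and $0\preceq M^{22}\preceq\mu I$ for some $\mu>0$. Suppose $X$ and $(X^{11})^{-1}$ are bounded. Put $R=X-M$, $G=|RX^\top|+|X^\top R|$ and $p^2=|X^{12}|^2+|X^{21}|^2$. Then*

$$\Gamma:=p^2+2\big\langle R^{22},X^{21}(X^{11})^{-1}X^{12}\big\rangle\ge-Cp^2G .$$

*Proof.* The diagonal blocks of $X^\top R$ show that $R^{11}$ and $(X^{22})^\top R^{22}$ are $O(G+p^2)$.

*Case 1: $G\ge p^2$.* Expanding $(M^{22})^2=(X^{22}-R^{22})^\top(X^{22}-R^{22})$ gives $\|R^{22}\|\le\mu+CG$. Also $\|(X^{11})^{-1}\|\le\mu^{-1}+CG$. Hence

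$$\Gamma\ge\big(1-\|R^{22}\|\,\|(X^{11})^{-1}\|\big)p^2\ge-Cp^2G .$$

*Case 2: $G<p^2$.* Put $U=X^{21}(X^{11})^{-1}$, $V=(X^{11})^{-1}X^{12}$ and $\hat X=X^{22}-UX^{12}$. Split $X=X_1+X_2$, where

$$X_1=\begin{pmatrix}I\\U\end{pmatrix}X^{11}\begin{pmatrix}I&V\end{pmatrix},\qquad X_2=\begin{pmatrix}0&0\\0&\hat X\end{pmatrix}=\begin{pmatrix}0&0\\-U&I\end{pmatrix}X=X\begin{pmatrix}0&-V\\0&I\end{pmatrix}.$$

Then $RX_i^\top$ and $X_i^\top R$ are $O(G)$ for $i=1,2$. Reading off their blocks shows that each of

$$X^{12}+U^\top R^{22},\quad X^{21}+R^{22}V^\top,\quad U^\top\hat X,\quad\hat XV^\top,\quad\hat X^\top R^{22},\quad R^{22}\hat X^\top\tag{16}$$

is $O(G)$. It follows that $M^{11}V=U^\top M^{22}+O(p^2)$ and $UM^{11}=M^{22}V^\top+O(p^2)$.

Let $F$ retain the entries $U_{ij}$ with $M^{22}_{ii}=M^{11}_{jj}$, and be zero elsewhere. Solving the last two equations entrywise gives $U=F+O(p^2)$ and $V=F^\top+O(p^2)$. The skew-symmetric matrix

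$$K=\begin{pmatrix}0&-F^\top\\F&0\end{pmatrix}$$

commutes with $M$. Direct multiplication gives

$$\Gamma=\langle R,KX_1-X_1K\rangle+\left\langle RX_1^\top,\begin{pmatrix}F^\top U&0\\U-F&0\end{pmatrix}\right\rangle+\left\langle X_1^\top R,\begin{pmatrix}VF&V-F^\top\\0&0\end{pmatrix}\right\rangle .$$

The last two terms are $O(p^2G)$. Skew-symmetry and $KM=MK$ imply $\langle X_1-M,KX_1-X_1K\rangle=0$. The first term therefore equals

$$\langle X_2,KX_1-X_1K\rangle=\langle\hat X,FX^{12}+X^{21}F^\top\rangle .$$

Substitute $X^{12}=-U^\top R^{22}+O(G)$ and $X^{21}=-R^{22}V^\top+O(G)$. The main terms are $O(p^2G)$ by the last two bounds in (16). The error terms are also $O(p^2G)$, because $F^\top\hat X$ and $\hat XF$ are $O(p^2)$. ∎
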